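# Learning constant-degree quantum channels with $\widetilde O(1/\varepsilon^6)$ queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of queries needed to learn an $n$-qubit channel of Pauli degree $d$ to error $\varepsilon$ in $\ell_2$-distance. Bohnenblust–Hille inequalities give a bound that grows as $\varepsilon^{-\Theta(d)}$. We prove that (i) for every $d$, $(d\log(2/\varepsilon))^{O(d)}\,\varepsilon^{-6}$ queries suffice, whatever the value of $n$, and (ii) for small $\varepsilon$ and $n\ge\varepsilon^{-2}$, $\Omega(\varepsilon^{-6})$ queries are necessary, for all learners when $d\ge34$ and for learners without quantum memory when $d\ge2$. We also prove that (iii) for fixed $t$, the acceptance probability of a $t$-query quantum algorithm can be learned from $\widetilde O(\varepsilon^{-4})+O(\varepsilon^{-2}\log n)$ uniform examples. These bounds concern queries and examples, not running time. The upper bounds come from an estimate for the metric entropy of polynomials whose boundedness has a low-degree sum-of-squares proof.

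## 1 Introduction

Since the work of Linial, Mansour and Nisan [LMN93], low-degree functions have been learned by estimating their Fourier coefficients. Eskenazis and Ivanisvili [EI22] noticed that the Bohnenblust–Hille (BH) inequality allows a learner to ignore all but a dimension-free number of them. The idea was soon extended to quantum observables [HCP22, VZ22].

Arunachalam, Dutt, Escudero Gutiérrez and Palazuelos [ADEP24] then proved a BH inequality for channels. They used it to learn degree-$d$ channels with
$$\exp\big(\widetilde O(d^2+d\log(1/\varepsilon))\big)\tag{1}$$
queries. To our knowledge this is the best published bound that is independent of $n$. Other results treat junta channels [BY23], unitaries with sparse Pauli spectrum [GL25], or unstructured channels at a cost exponential in $n$ [CGO+26].

The BH constants on the Boolean cube are now known to grow polynomially [Iva26]. However, better constants cannot remove the factor $\varepsilon^{-\Theta(d)}$ from (1), since it comes from the BH exponent $2d/(d+1)$. In fact, some degree-$d$ channels cannot be approximated with fewer than $\varepsilon^{-\Omega(d)}$ Pauli terms (Remark 15). This leaves the following question.

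> *Must the exponent of $1/\varepsilon$ in the cost of learning a channel grow with its degree?*

We show that it need not. The exponent is at most $6$ for every fixed degree, and it equals $6$ once the degree is at least $34$.

### 1.1 Technical contribution: An entropy bound from sums of squares

The BH inequality for channels uses only that a channel is a bounded map. We use the reason for that boundedness, namely the identity $\sum_jK_j^*K_j=I$ among Kraus operators of low degree.

Let $\Sigma_\ell$ be the set of functions on a Boolean cube that are sums of squares of real polynomials of degree at most $\ell$, and let
$$\mathcal B_{n,\ell}=\{f:\{-1,1\}^n\to\mathbb R\ :\ 1+f\in\Sigma_\ell,\ 1-f\in\Sigma_\ell\}.$$
Write $\mathcal N(\mathcal F,\varepsilon)$ for the least number of $\ell_2$-balls of radius $\varepsilon$ that cover $\mathcal F$.

**Theorem 1.** *For all $n,\ell\ge1$ and $0<\varepsilon\le1/2$,*
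$$\log\mathcal N(\mathcal B_{n,\ell},\varepsilon)\le\big(\ell\log(2n/\varepsilon)\big)^{O(\ell)}\,\varepsilon^{-4}.$$

Counting large coefficients with the BH inequality gives the exponent $2D$ for bounded polynomials of degree $D$. Theorem 1 gives, in every degree, the exponent that Littlewood's $4/3$ inequality gives in degree two. For earlier work on metric entropy in low-degree learning, see [EIS22].

The proof has two ingredients.

1. Functions in $\mathcal B_{n,\ell}$ correlate weakly with random tensors (Proposition 9). This is the dual form of a sum-of-squares lower bound for tensor PCA. For tensors of fixed order with equal sides, such bounds are due to Hopkins et al. [HKP+17] and to Potechin and Rajendran [PR20]. We need unequal sides and explicit dependence on the order, so we give a proof. It uses the pseudo-calibration of [BHK+16] and a Gram–Schmidt locality argument in the spirit of [BCK15, KMOW17].

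2. In a product of a fixed number of spaces, $T$ independent observations carry at most polylogarithmically more information than the best random grid with $T$ points (Lemma 13). This converts a statement about tensors into a covering bound. Grids play a related role in the uniform laws of large numbers of [HMS26].

### 1.2 Result 1: Learning channels

We use the setting of [BY23, ADEP24]. An $n$-qubit channel has a Pauli expansion
$$\Phi(\rho)=\sum_{x,y\in\{0,1,2,3\}^n}\widehat\Phi(x,y)\,\sigma_x\rho\,\sigma_y .$$
It has degree at most $d$ if $\widehat\Phi(x,y)=0$ whenever $|x|+|y|>d$, where $|x|$ counts the nonzero entries of $x$. Error is measured by $\|\Phi\|_2^2=\sum_{x,y}|\widehat\Phi(x,y)|^2$.

A general learner may interleave its queries with arbitrary quantum operations. A learner *without quantum memory* applies each query to part of a fresh state and measures everything before the next query. Its choices may depend on earlier outcomes.

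**Theorem 2.** *Let $d\ge1$ and $0<\varepsilon,\delta\le1/2$. There is a learner without quantum memory that, given an $n$-qubit channel $\Phi$ of degree at most $d$, makes*
$$\big(d\log(2/\varepsilon)\big)^{O(d)}\,\varepsilon^{-6}\log(1/\delta)$$
*queries and, with probability at least $1-\delta$, outputs a channel $\widetilde\Phi$ of degree at most $d$ with $\|\Phi-\widetilde\Phi\|_2\le\varepsilon$.*

In particular, $d^{O(d)}\varepsilon^{-7}\log(1/\delta)$ queries suffice, so Theorem 2 also improves the dependence on $d$ in (1). The learner first finds the qubits that matter by sampling Pauli strings. It then uses classical shadows to choose from a net supplied by Theorem 1. The search through the net is exhaustive, and we claim no efficient running time.

### 1.3 Result 2: Optimality of the exponent

**Theorem 3.** *There are constants $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-2}$. Learning every $n$-qubit channel of degree at most $d$ to $\ell_2$-error $\varepsilon$, with probability $2/3$, requires at least $c\,\varepsilon^{-6}$ queries*

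*(a) for learners without quantum memory, if $d\ge2$;*

*(b) for arbitrary learners, if $d\ge34$.*

For fixed $d$ in these ranges, the query complexity is therefore $\widetilde\Theta(\varepsilon^{-6})$.

### 1.4 Result 3: Learning quantum query algorithms

**Theorem 4.** *Let $t\ge1$ and $0<\varepsilon,\delta\le1/2$. Let $f:\{-1,1\}^n\to\mathbb R$ be the acceptance probability of a $t$-query quantum algorithm, or the real or imaginary part of one of its amplitudes. Then $f$ can be learned to $\ell_2$-error $\varepsilon$, with probability $1-\delta$, from*
$$\big(t\log(2/\varepsilon)\big)^{O(t)}\varepsilon^{-4}+2^{O(t)}\big(\varepsilon^{-2}\log(2n)+\log(1/\delta)\big)$$
*uniform examples $(x,f(x))$.*

The bounds of [EI22, ADEP24] contain a factor $\varepsilon^{-\Theta(t)}$. Theorem 4 improves on them for small $\varepsilon$, although for constant $\varepsilon$ the bound of [ADEP24] depends better on $t$. Unlike that bound, Theorem 4 does not require the queries to address disjoint blocks of the input.

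**Future directions.** We do not know whether quantum memory helps when $2\le d<34$, or whether $d^{O(d)}$ can be replaced by $2^{O(d)}$ in Theorem 2. It would also be useful to attain these query bounds without searching a net.

## 2 Preliminaries

The letters $C,c$ denote positive absolute constants, which may change between occurrences. Logarithms are natural. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

A learner with error $\varepsilon$ and success probability $2/3$ yields one with error $3\varepsilon$ and success probability $1-\delta$. To obtain it, make $O(\log(1/\delta))$ runs and return an output lying within $2\varepsilon$ of more than half of the outputs. We call this *amplification*.

### 2.1 Fourier and Pauli analysis

We identify a function on the cube with its multilinear extension $f(x)=\sum_S\widehat f(S)x^S$. Norms are taken under the uniform measure, and $\mathrm{Inf}_i[f]=\sum_{S\ni i}\widehat f(S)^2$.

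**Fact 5.** *Let $f:\{-1,1\}^n\to\mathbb R$ have degree at most $k$.*

*(a) $\Pr[\,|f|\ge\|f\|_2/2\,]\ge\frac9{16}9^{-k}$.*

*(b) If $|f|\le1$, then $\sum_i\sqrt{\mathrm{Inf}_i[f]}\le k^2e^k$.*

Part (a) follows from the Bonami and Paley–Zygmund inequalities [O'D14, Chapter 9]. Part (b) is in [DMP19, Section 4].

For a channel $\Phi$, the matrix $\widehat\Phi$ is its Choi state written in the Bell basis [BY23, Lemma 8]. It is thus a density matrix, and one query prepares one copy of it.

**Fact 6 (Classical shadows [HKP20]).** *Let $O_1,\dots,O_M$ be Hermitian matrices with $\|O_i\|_F\le1$. Measuring each of $O(\varepsilon^{-2}\log(2M))$ copies of a multi-qubit state $\rho$ in a random Clifford basis suffices to estimate every $\operatorname{Tr}[O_i\rho]$ within $\varepsilon$, with probability $9/10$.*

### 2.2 Sums of squares

For $J\subseteq[n]$, let $f_J$ be the average of $f$ over the variables outside $J$.

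**Lemma 7.** *If $f\in\mathcal B_{n,\ell}$, then $|f|\le1$, $\deg f\le2\ell$ and $f_J\in\mathcal B_{|J|,\ell}$. Each homogeneous part of $f$ lies in $(4e)^{2\ell}\mathcal B_{n,\ell}$.*

*Proof.* The first two claims follow from the definition. The set $\mathcal B_{n,\ell}$ is convex, symmetric, and invariant under flipping signs of variables. So it contains $f_J$, and fixing the variables outside $J$ in a certificate for $f_J$ gives the third claim.

For the same reason, $\mathcal B_{n,\ell}$ contains $x\mapsto f(tx)$ for $t\in[0,1]$. Put $D=2\ell$ and interpolate in $t$ at the nodes $j/D$, $0\le j\le D$. This writes each homogeneous part as a linear combination of such functions. The absolute values of the coefficients sum to at most $\sum_j2^DD^D/(j!(D-j)!)\le(4e)^D$. ∎

### 2.3 Information

**Fact 8.** *Let $\Theta$ take values in a finite set $\mathcal K\subset\mathbb R^m$. Let $Z$ be an independent standard Gaussian vector, and let $\xi$ be uniform in $\{-1,1\}^m$. Then*
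$$I(\Theta;\Theta+Z)\le C\sqrt{\log(2m)}\ \mathbb E\max_{\theta\in\mathcal K}|\langle\theta,\xi\rangle|.$$

*Proof.* Let $\omega=\mathbb E\max_\theta|\langle\theta,Z\rangle|$. By Sudakov's inequality, $\mathcal K$ has an $r$-net of log-size at most $C\omega^2/r^2$. Conditioning on the nearest net point bounds the information by $C\omega^2/r^2+r^2/2$. Take $r^2=\omega$. Finally, the contraction principle gives $\omega\le\mathbb E\|Z\|_\infty\cdot\mathbb E\max_\theta|\langle\theta,\xi\rangle|$. Both tools can be found in [LT91, Chapters 3 and 4]. ∎

## 3 The entropy bound

In this section we prove Theorem 1.

### 3.1 Correlation with a random tensor

Let $V=V_1\sqcup\dots\sqcup V_k$, where $|V_j|=2^{w_j}$ and each $w_j$ is a positive integer. An *edge* is a set containing exactly one vertex from each $V_j$. The set $\mathcal E$ of edges has size $m=2^W$, where $W=\sum_jw_j$.

**Proposition 9.** *Let $\ell\ge1$ and $h:\{-1,1\}^V\to\mathbb R$. Let $\mathcal F$ be a nonempty set of functions $f$ with $h\pm f\in\Sigma_\ell$. For independent uniform signs $(\xi_e)_{e\in\mathcal E}$,*
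$$\mathbb E_\xi\sup_{f\in\mathcal F}\Big|\sum_{e\in\mathcal E}\xi_e\widehat f(e)\Big|\le(2\ell W)^{Ck}\,m^{1/4}\;\mathbb E_yh(y).$$

We will construct a linear functional that is nonnegative on $\Sigma_\ell$ and whose first-order term is the sum above.

Give each vertex of $V_j$ weight $w_j$, and let $w(S)$ be the total weight of $S\subseteq V$. Every edge has weight $W$. For $E\subseteq\mathcal E$, let $V(E)$ be the set of vertices covered by $E$, and let $\partial E$ be the set of those covered an odd number of times. Put
$$\lambda=\ell W,\qquad\mathcal I=\{S\subseteq V:w(S)\le\lambda\},\qquad p=2\lambda^2,\qquad\tau=3p.$$
The family $\mathcal I$ contains every set of size at most $\ell$, and its members have size at most $\lambda$. Since $|V|\le m\le2^\lambda$,
$$m|\mathcal I|\le m(m+1)^\lambda\le4^p.\tag{2}$$

For $z\in\mathbb C^{\mathcal E}$, define a bilinear form and its matrix by
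$$\mu_z(y)=\prod_{e\in\mathcal E}(1+z_ey^e),\qquad\langle f,g\rangle_z=\mathbb E_y[\mu_zfg],\qquad M(z)=\big(\langle y^S,y^U\rangle_z\big)_{S,U\in\mathcal I}.$$
Suppose $\|z\|_1\le1/4$. Then $\|M(z)-I\|\le\|\mu_z-1\|_\infty<1/3$. So for each $S\in\mathcal I$ there is a unique polynomial
$$\phi_S=y^S+\sum_{w(U)<w(S)}R_{S,U}(z)\,y^U$$
such that $\langle\phi_S,y^U\rangle_z=0$ whenever $w(U)<w(S)$.

Set $R_{S,S}=1$, set the remaining entries of $R$ to zero, and define
$$Q(z)=R(z)M(z)R(z)^{\mathsf T}.\tag{3}$$
Then $Q$ is symmetric. Its entry $Q_{S,U}$ equals $\langle\phi_S,y^U\rangle_z$ if $w(S)=w(U)$, and is zero otherwise. All three matrices are analytic in $z$ and equal $I$ at $z=0$.

The off-diagonal part of a row of $R$ has Euclidean norm at most $(1/3)/(2/3)=1/2$. Hence all entries of $R$ and $Q$ have modulus at most $2$. Apply Cauchy's estimate with radius $1/(4s)$ in the variables of a given monomial of degree $s\ge1$. This shows that
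$$\text{every Taylor coefficient of degree }s\text{ in an entry of }R\text{ or }Q\text{ has modulus at most }(8s)^s.\tag{4}$$

The next lemma restricts the monomials that can occur.

**Lemma 10 (Locality).** *Suppose $z^\alpha$ has a nonzero coefficient in $R_{S,U}$ or in $Q_{S,U}$. Let $E=\{e:\alpha_e>0\}$. Then $U=S\,\triangle\,\partial\{e:\alpha_e\text{ is odd}\}$. Moreover, for every $F\subseteq E$, the set*
$$P(F)=V(E)\setminus\big(S\cup V(E\setminus F)\big)$$
*has weight at most $W|F|/2$.*

*Proof.* For $a\in\{-1,1\}^V$, replacing each $z_e$ by $a^ez_e$ multiplies the $(S,U)$ entries of $M,R,Q$ by $a^Sa^U$. This gives the first claim.

Suppose the second claim fails. Choose $F\subseteq E$ to maximize $2w(P(F))-W|F|$, and take it minimal under inclusion among the maximizers. The maximum is positive, so $F\ne\emptyset$. Write $P=P(F)$.

Let $F'\subseteq F$ be nonempty. Since $P(F\setminus F')=P\setminus V(F')$, minimality gives
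$$W|F'|<2w(P\cap V(F')).$$
Every vertex of $V(F')\setminus\partial F'$ is covered at least twice by $F'$. Counting weights with multiplicity therefore gives
$$W|F'|\ge w(\partial F'\setminus P)+2w(P\cap V(F'))-w(\partial F'\cap P).$$
Combining the two inequalities,
$$w(\partial F'\setminus P)<w(\partial F'\cap P).\tag{5}$$

Now take a small $z$ supported on $E$, and obtain $z'$ by setting its coordinates in $F$ to zero. Let $\phi$ be the polynomial $\phi_S$ for $z'$. Neither $\mu_{z'}$ nor $y^S$ depends on the variables in $P$. By uniqueness, neither does $\phi$.

For any set $U'$ with $w(U')\le w(S)$,
$$\langle\phi,y^{U'}\rangle_z=\sum_{F'\subseteq F}z^{F'}\,\langle\phi,y^{U'\triangle\partial F'}\rangle_{z'} .$$
Consider a term with $F'\ne\emptyset$. If $U'\triangle\partial F'$ meets $P$, the term vanishes on averaging over a variable in the intersection. Otherwise $U'\cap P=\partial F'\cap P$, and (5) gives $w(U'\triangle\partial F')<w(U')\le w(S)$. The term then vanishes by the definition of $\phi$.

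Thus $\langle\phi,y^{U'}\rangle_z=\langle\phi,y^{U'}\rangle_{z'}$ for all such $U'$. It follows that $\phi$ is also the polynomial $\phi_S$ for $z$, and that row $S$ of each of $R$ and $Q$ is the same at $z$ and at $z'$. This is a contradiction, because $z^\alpha$ involves the coordinates in $F$. ∎

Let $M_s,R_s,Q_s$ be the parts of $M,R,Q$ that are homogeneous of degree $s$ in $z$. They are polynomials, so we may evaluate them at $\xi$. Set
$$\kappa=8\tau(2\lambda+2p\tau+1)^k\,m^{1/4}.$$

**Lemma 11.** *For $1\le s\le\tau$ and $S,U\in\mathcal I$,*
$$\mathbb E\operatorname{Tr}\big[Q_s(\xi)^{2p}\big]\le|\mathcal I|\kappa^{2ps},\qquad\mathbb E\big[R_s(\xi)_{S,U}^2\big]\le\kappa^{2s},\qquad\mathbb E\big[M_s(\xi)_{S,U}^2\big]\le\kappa^{2s}.$$

*Proof.* We start with a count. Fix a set $S_0$ of at most $2\lambda$ vertices. Consider sequences of $r$ edges whose union has weight at most $\omega$ outside $S_0$. Their number is at most
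$$(2\lambda+r+1)^{kr}\,2^\omega.\tag{6}$$
To see this, specify for each of the $kr$ vertex positions either an element of $S_0$, an earlier position in the same block that it repeats, or that it is new. A new vertex in block $j$ can then be chosen in at most $2^{w_j}$ ways.

Expand the trace over closed walks $S_0,S_1,\dots,S_{2p}=S_0$, choosing at step $i$ a monomial $\xi^{\alpha_i}$ with support $E_i$. By Lemma 10, the walk is determined by $S_0$ and the monomials, and
$$S_{i-1}\subseteq S_0\cup V(E_1\cup\dots\cup E_{i-1}).$$
Apply Lemma 10 to row $S_{i-1}$ and the set $F_i=E_i\setminus(E_1\cup\dots\cup E_{i-1})$. It shows that the vertices outside $S_0$ that first appear at step $i$ have total weight at most $W|F_i|/2$.

In a term with nonzero expectation, each edge has even total multiplicity. Hence $\sum_i|F_i|\le ps$. The first bound follows from (4) and from (6) with $r=2ps$ and $\omega=Wps/2$.

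For $R_s$, use the same argument with two monomials, both from row $S$. Here $S_0=S$, $r=2s$ and $\omega=Ws/2$.

Finally, $\mathbb E[M_s(\xi)_{S,U}^2]$ is the number of sets $E$ of $s$ edges with $\partial E=S\triangle U$. Every vertex of $V(E)$ outside $S\triangle U$ is covered at least twice. So (6) applies with $S_0=S\triangle U$, $r=s$ and $\omega=Ws/2$. ∎

*Proof of Proposition 9.* By Lemma 11, Markov's inequality and (2), each of the bounds
$$\|Q_s(\xi)\|\le(4\kappa)^s,\qquad\|R_s(\xi)\|\le4^p(2\kappa)^s,\qquad\|M_s(\xi)\|\le4^p(2\kappa)^s$$
fails with probability at most $4^{-s}/m$. So with probability at least $1-1/m$, they hold for all $1\le s\le\tau$.

Assume that they do. Put $\eta=1/(32\kappa)$, and evaluate all matrices at $z=t\eta\xi$, where $|t|\le1$. Comparing homogeneous parts in (3) gives the polynomial identity
$$R_{\le\tau}M_{\le\tau}R_{\le\tau}^{\mathsf T}=I+\sum_{s=1}^\tau Q_s+\sum_{\substack{0\le a,b,c\le\tau\\a+b+c>\tau}}R_aM_bR_c^{\mathsf T}.$$
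The first sum has norm at most $\sum_{s\ge1}8^{-s}=1/7$. The second has norm at most
$$4^{3p}\sum_{s>\tau}(s+1)^216^{-s}\le4^{3p}\sum_{s>\tau}4^{-s}=1/3.$$
The matrix $R_{\le\tau}$ is triangular with unit diagonal, so $M_{\le\tau}$ is positive definite.

Define
$$L_t(f)=\sum_{E\subseteq\mathcal E,\ |E|\le\tau}(t\eta)^{|E|}\,\xi^E\,\widehat f(\partial E).$$
Then $L_t(y^Sy^U)=M_{\le\tau}(t\eta\xi)_{S,U}$. Let $\mathcal G$ be the event that $L_t$ is nonnegative on $\Sigma_\ell$ for all $|t|\le1$. We have shown that $\Pr[\mathcal G]\ge1-1/m$.

For $a\in\{-1,1\}^V$, the change $\xi_e\mapsto a^e\xi_e$ preserves both $\mathcal G$ and the law of $\xi$. Averaging over $a$ removes all terms with $\partial E\ne\emptyset$. Hence
$$\mathbb E[\mathbf 1_{\mathcal G}L_t(h)]=\mathbb E[\mathbf 1_{\mathcal G}L_t(1)]\;\mathbb Eh\le2\,\mathbb Eh.$$
Here we used that $h\ge0$, and that $\mathbb E|L_t(1)|\le\sum_{s\ge0}(\eta\kappa)^s\le2$ by Lemma 11.

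Bernstein's inequality states that $|g'(0)|\le\tau\max_{[-1,1]}|g|$ for polynomials $g$ of degree at most $\tau$. By the Hahn–Banach theorem, $g'(0)=\int g\,d\nu$ for a fixed signed measure $\nu$ on $[-1,1]$ of total variation at most $\tau$. On $\mathcal G$ we have $|L_t(f)|\le L_t(h)$ for all $f\in\mathcal F$, so
$$\eta\Big|\sum_e\xi_e\widehat f(e)\Big|=\Big|\int L_t(f)\,d\nu(t)\Big|\le\int L_t(h)\,d|\nu|(t).$$
Outside $\mathcal G$, the bound $|f|\le h$ gives $|\sum_e\xi_e\widehat f(e)|\le m\,\mathbb Eh$. The expected supremum is therefore at most $(64\tau\kappa+1)\,\mathbb Eh$, as required. ∎

### 3.2 Evaluating on a grid

For $f$ homogeneous of degree $k\ge1$, define the $k$-linear form
$$\check f(x_1,\dots,x_k)=\sum_{i_1,\dots,i_k\text{ distinct}}\widehat f(\{i_1,\dots,i_k\})\,x_1(i_1)\cdots x_k(i_k).$$
It satisfies $\|\check f\|_2^2=k!\,\|f\|_2^2$.

Keep the notation of Section 3.1, and attach a point $r_v\in\{-1,1\}^n$ to each $v\in V$. For an edge $e=\{v_1,\dots,v_k\}$ with $v_j\in V_j$, write $r_e=(r_{v_1},\dots,r_{v_k})$.

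**Lemma 12.** *Let $1\le k\le2\ell$. For any choice of the points $r_v$,*
$$\mathbb E_\xi\sup_f\Big|\sum_{e\in\mathcal E}\xi_e\check f(r_e)\Big|\le\big(2\ell W\log(2n)\big)^{Ck}m^{3/4},$$
*where $f$ ranges over the elements of $\mathcal B_{n,\ell}$ that are homogeneous of degree $k$.*

*Proof.* We first extend the certificate for $f$ from the cube to $\mathbb R^n$. On the cube, $1+f=|g|^2$ for a vector-valued multilinear polynomial $g$ of degree at most $\ell$. For $\zeta\in\mathbb R^n$,
$$1+f(\zeta)=\sum_{|U|\le\ell}|\partial_Ug(\zeta)|^2\prod_{i\in U}(1-\zeta_i^2).\tag{7}$$
Indeed, for $\zeta\in[-1,1]^n$, let $x$ have independent $\pm1$ coordinates with mean $\zeta$. Compute $\mathbb E|g(x)|^2$ from the orthogonal expansion $g(x)=\sum_U\partial_Ug(\zeta)\prod_{i\in U}(x_i-\zeta_i)$. Both sides of (7) are polynomials, so the identity extends to all $\zeta$.

Let $K=3^\ell(n+1)^{3\ell}$ and $q=\lceil\log_2K\rceil$. The polynomial $1-t^2+t^{2q}$ is nonnegative on $\mathbb R$, and hence a sum of squares. Replace each factor $1-\zeta_i^2$ in (7) by $1-\zeta_i^2+\zeta_i^{2q}$ and expand. We find that
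$$1+f(\zeta)+\sum_{\beta\in\mathcal A}c_\beta\zeta^\beta$$
is a sum of squares of polynomials of degree at most $q\ell$.

The added terms are indexed by $U$, by two sets $S,S'\supseteq U$ of size at most $\ell$, and by a choice of one summand from each factor, with $\zeta_i^{2q}$ chosen at least once. So $\mathcal A$ is a list of at most $K$ exponents, it does not depend on $f$, and $2q\le|\beta|\le2q\ell$ for each of them. Also $|c_\beta|=|\langle\widehat g(S),\widehat g(S')\rangle|\le2$.

Each polynomial $K^{-1}-c_\beta\zeta^\beta+K\zeta^{2\beta}$ is a sum of squares. Set
$$H(\zeta)=2+K\sum_{\beta\in\mathcal A}\zeta^{2\beta}.$$
Then $H+f$, and likewise $H-f$, is a sum of squares of polynomials of degree at most $2q\ell$.

Now substitute
$$\zeta(y)=\frac1L\sum_{j=1}^k|V_j|^{-1/2}\sum_{v\in V_j}y_vr_v,\qquad L^2=8q\ell k .$$
Each coordinate of $\zeta(y)$ is a Rademacher sum of variance $k/L^2$. The Hölder and Khintchine inequalities give
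$$\mathbb E_y\,\zeta(y)^{2\beta}\le(2|\beta|k/L^2)^{|\beta|}\le2^{-2q}.$$
Therefore $\mathbb E_yH(\zeta(y))\le3$.

The polynomial $f(\zeta(y))$ is homogeneous of degree $k$ in $y$, and reducing by $y_v^2=1$ leaves its squarefree terms of degree $k$ unchanged. So its Fourier coefficient at an edge $e$ is $L^{-k}m^{-1/2}\check f(r_e)$. Apply Proposition 9 with $h=H\circ\zeta$ and with $2q\ell$ in place of $\ell$. Since $q=O(\ell\log(2n))$, the lemma follows. ∎

### 3.3 Independent observations and grids

Let $X_1,\dots,X_k$ be finite probability spaces, and let $\Theta$ be a random variable with finitely many values. A *probe* at $x\in X_1\times\dots\times X_k$ returns an observation whose law depends on $\Theta$ and $x$. Given $\Theta$ and the locations, distinct probes are independent, even when their locations coincide. Locations are chosen independently of $\Theta$, and all mutual informations below are conditioned on them.

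Let $\mathrm{Iid}(T)$ be the information about $\Theta$ in $T$ probes at independent random locations. To define $\mathrm{Grid}(a_1,\dots,a_k)$, sample $a_j$ independent points from each $X_j$ and probe all $a_1\cdots a_k$ combinations.

**Lemma 13.** *If $T$ is a power of two, then*
$$\mathrm{Iid}(T)\le4^{k-1}\sum_{a_1\cdots a_k=T}\mathrm{Grid}(a_1,\dots,a_k),$$
*where the sum is over tuples of powers of two.*

*Proof.* For collections of probes, write $\mathsf I(A\mid B)=I(\Theta;A\mid B)$. Conditional independence gives
$$\mathsf I(A\mid B)=I(A;B'\mid B)+\mathsf I(A\mid B,B')\ge\mathsf I(A\mid B,B')\tag{8}$$
for disjoint collections $A,B,B'$. In particular, $\mathsf I$ is subadditive.

The case $k=1$ is trivial. Suppose $k=2$, and call the two coordinates rows and columns. For $a=1,2,4,\dots,T$, let $G_a=\mathrm{Grid}(a,T/a)$, and let $O_a$ be an independently sampled grid of that shape. Write $O_{>a}$ and $O_{\ge a}$ for the corresponding unions of grids.

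Choose one additional random column. Let $C_a$ be the probes in this column along the rows of $O_a$. Let $Y_1,Y_2,\dots$ be probes in this column along fresh independent rows. Define
$$u_a=\tfrac1a\,\mathsf I(Y_1,\dots,Y_a\mid O_{>a}).$$
Then $u_T=G_T/T$.

By (8) and exchangeability, one more column of a grid adds at most the average information of the existing columns. Hence
$$\mathsf I(C_a\mid O_{\ge a})\le\mathsf I(C_a\mid O_a)\le aG_a/T.$$
The rows of $O_a$ are independent of the locations of $O_{>a}$. The same reasoning, applied to rows, gives
$$\mathsf I(Y_1\mid C_a,O_{\ge a})\le\mathsf I(Y_1\mid C_a,O_{>a})=\mathsf I(Y_{a+1}\mid Y_1,\dots,Y_a,O_{>a})\le u_a.$$
For $a\ge2$, the chain rule and subadditivity now give
$$\tfrac a2\,u_{a/2}\le\mathsf I(C_a\mid O_{\ge a})+\tfrac a2\,\mathsf I(Y_1\mid C_a,O_{\ge a})\le\frac{aG_a}T+\tfrac a2\,u_a .$$
So $u_{a/2}\le u_a+2G_a/T$. Summing over $a$ yields $Tu_1\le3\sum_aG_a$. Therefore
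$$\mathrm{Iid}(T)\le\mathsf I(O_{>1})+Tu_1\le4\sum_aG_a.$$

For $k>2$, apply this case to $X_1$ and $X_2\times\dots\times X_k$. In a resulting grid with $a$ rows, fix the rows and regard a whole column as a single probe. Apply the induction hypothesis to these $T/a$ probes, and then average over the rows. ∎

### 3.4 Proof of Theorem 1

By Lemma 7, it suffices to cover the homogeneous elements of $\mathcal B_{n,\ell}$ of each degree $k\le2\ell$. This reduction shrinks the radius by a factor $2^{O(\ell)}$, which the claimed bound absorbs. The case $k=0$ is trivial.

So let $\mathcal F$ be an $\varepsilon$-separated set of such elements of degree $k\ge1$, and put $H=\log|\mathcal F|$. We may assume $H\ge4$. A volume comparison gives $H\le(n+1)^k\log(3/\varepsilon)$.

Let $\Theta$ be uniform in $\mathcal F$, and let each $X_j$ be the uniform cube $\{-1,1\}^n$. A probe at $x$ returns $\check\Theta(x)/\varepsilon$ plus standard Gaussian noise.

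For distinct $f,f'\in\mathcal F$, Fact 5(a) shows that the Bhattacharyya coefficient of one random probe satisfies
$$\mathbb E_x\exp\Big(-\frac{(\check f(x)-\check f'(x))^2}{8\varepsilon^2}\Big)\le1-c\,9^{-k}.$$
Let $T$ be the least power of two above $C_09^kH$, for a large constant $C_0$. Maximum likelihood applied to $T$ independent probes errs with probability at most $e^H(1-c9^{-k})^T\le1/4$. Fano's inequality then gives
$$\mathrm{Iid}(T)\ge\tfrac34H-\log2\ge H/2.$$

Now consider a grid from Lemma 13 and double each of its sides. This can only increase its information. The new grid has $m=2^kT$ points, and $W=\log_2m=O(k\log(2n/\varepsilon))$. By Fact 8 and Lemma 12, its information is at most
$$\big(\ell\log(2n/\varepsilon)\big)^{Ck}\,T^{3/4}/\varepsilon.$$
Lemma 13 involves at most $(1+\log_2T)^k$ grids, and $T\le2C_09^kH$. We conclude that
$$H\le\big(\ell\log(2n/\varepsilon)\big)^{Ck}\,H^{3/4}/\varepsilon.$$
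Thus $H\le(\ell\log(2n/\varepsilon))^{4Ck}\varepsilon^{-4}$. A maximal separated set is a cover, so the theorem follows. ∎

## 4 Learning low-degree quantum channels

### 4.1 From channels to sums of squares

We encode a channel as a function on a cube, using a variant of the reductions in [VZ22, ADEP24]. For $a\in(\{-1,1\}^3)^n$, let $a^x=\prod_{i:x_i\ne0}a_{i,x_i}$. Define
$$F_\Phi(a,b)=\sum_{x,y}3^{-(|x|+|y|)/2}\,\widehat\Phi(x,y)\,a^xb^y.$$
Distinct pairs $(x,y)$ give distinct monomials. So for superoperators of degree at most $d$,
$$\|\Phi-\Psi\|_2^2\le3^d\,\|F_\Phi-F_\Psi\|_2^2.\tag{9}$$

**Lemma 14.** *If $\Phi$ is a channel of degree at most $d$, then $\operatorname{Re}F_\Phi$ and $\operatorname{Im}F_\Phi$ belong to $\mathcal B_{6n,2d}$.*

*Proof.* Take Kraus operators $K_j=\sum_x\widehat K_j(x)\sigma_x$. Then $\widehat\Phi(x,y)=\sum_j\widehat K_j(x)\overline{\widehat K_j(y)}$. Setting $x=y$ shows that each $K_j$ has Pauli degree at most $d/2$.

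For each $\alpha\in\{-1,1\}^3$, fix a one-qubit unit vector $\psi_\alpha$ with Bloch vector $\alpha/\sqrt3$. Put $\psi_a=\bigotimes_i\psi_{a_i}$ and
$$g_j(a)=\langle\psi_a|K_j|\psi_a\rangle=\sum_x3^{-|x|/2}\widehat K_j(x)\,a^x.$$
Then $F_\Phi(a,b)=\sum_jg_j(a)\overline{g_j(b)}$.

For $U\subseteq[n]$, obtain $a(U)$ from $a$ by negating the triples indexed by $U$. The vectors $\psi_{a(U)}$ form an orthonormal basis. Since $\sum_jK_j^*K_j=I$,
$$1-|g(a)|^2=\sum_j\sum_{U\ne\emptyset}\big|\langle\psi_{a(U)}|K_j|\psi_a\rangle\big|^2.$$
The function $\langle\psi_{a(U)}|\sigma_x|\psi_a\rangle$ depends only on the $3|x|$ bits in the support of $x$. So each amplitude on the right has degree at most $3d/2$, and $1-|g|^2\in\Sigma_{2d}$.

For $\omega\in\{\pm1,\pm i\}$, it follows that
$$2+2\operatorname{Re}\big(\bar\omega F_\Phi(a,b)\big)=|g(a)+\omega g(b)|^2+\big(1-|g(a)|^2\big)+\big(1-|g(b)|^2\big)$$
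belongs to $\Sigma_{2d}$. ∎

### 4.2 The learning algorithm

For $J\subseteq[n]$, let $\Phi_J$ retain the Pauli coefficients of $\Phi$ for which both strings are supported in $J$.

*Proof of Theorem 2.* We first achieve error $12\varepsilon$ with probability $4/5$.

> **Algorithm 1.**
>
> 1. Set $\theta=\varepsilon^4/(2d^2(3e)^d)^2$. Draw $T_1=\lceil\theta^{-1}\log(10d/\theta)\rceil$ strings from the distribution $(\widehat\Phi(x,x))_x$. Let $J$ be the union of their supports.
> 2. Choose a maximal $\varepsilon$-separated subset $\mathcal C$, in Frobenius norm, of $\{\widehat\Psi_J:\Psi\text{ a channel of degree at most }d\}$.
> 3. For all distinct $A,A'\in\mathcal C$, let $O=(A-A')/\|A-A'\|_F$. Use Fact 6 to obtain estimates $o(O)$ of $\operatorname{Tr}[O\widehat\Phi]$ within $\varepsilon$.
> 4. Choose $A\in\mathcal C$ minimizing $\max_O|\operatorname{Tr}[OA]-o(O)|$. Output a channel of degree at most $d$ whose Pauli matrix is nearest to $A$.

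*The set $J$.* Let $q_i=\sum_{x:x_i\ne0}\widehat\Phi(x,x)$. Since $\sum_iq_i\le d$, at most $d/\theta$ qubits have $q_i\ge\theta$. With probability at least $9/10$, they all belong to $J$. Assume this happens.

Positivity gives $|\widehat\Phi(x,y)|^2\le\widehat\Phi(x,x)\widehat\Phi(y,y)$. So each of the six variables attached to a qubit $i\notin J$ has influence at most $q_i<\theta$ on $\operatorname{Re}F_\Phi$ and on $\operatorname{Im}F_\Phi$. By (9) and Fact 5(b),
$$\|\Phi-\Phi_J\|_2^2\le3^d\cdot2\sqrt\theta\,d^2e^d=\varepsilon^2.$$

*The size of the net.* We have $|J|\le dT_1$, so $\log(2+|J|)=O(d+\log(1/\varepsilon))$. For any channel $\Psi$ of degree at most $d$, the function $F_{\Psi_J}$ is the average of $F_\Psi$ over the variables attached to qubits outside $J$. Lemmas 7 and 14 place its real and imaginary parts in $\mathcal B_{6|J|,2d}$. Theorem 1 and (9) give
$$\log|\mathcal C|\le\big(d\log(2/\varepsilon)\big)^{O(d)}\varepsilon^{-4}.$$
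Step 3 uses $O(\varepsilon^{-2}\log(2|\mathcal C|))$ queries. Both this number and $T_1$ are within the claimed bound, and every copy of $\widehat\Phi$ is measured separately.

*The error.* Suppose Step 3 succeeds, and take $A^\star\in\mathcal C$ within $\varepsilon$ of $\widehat\Phi_J$. Each $O$ is supported on strings inside $J$, so $\operatorname{Tr}[O\widehat\Phi]=\operatorname{Tr}[O\widehat\Phi_J]$. The objective in Step 4 is therefore at most $2\varepsilon$ at $A^\star$, and hence also at $A$.

The observable formed from $A$ and $A^\star$ now shows that $\|A-A^\star\|_F\le4\varepsilon$. So $\|A-\widehat\Phi\|_F\le6\varepsilon$, and the output is within $12\varepsilon$ of $\Phi$. Amplification and a rescaling of $\varepsilon$ finish the proof. ∎

**Remark 15.** The output cannot always be sparse. Let $H$ be a normalized $m\times m$ Hadamard matrix, let $u$ be the uniform unit vector, and consider the forrelation state
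$$g(x_1,\dots,x_k)=\operatorname{Diag}(x_k)H\cdots H\operatorname{Diag}(x_1)\,u,\qquad x_j\in\{-1,1\}^m.$$
Its coordinates, viewed as diagonal operators on $km$ qubits, are the Kraus operators of a channel of degree $d=2k$.

The Fourier coefficients of $g$ are $\pm m^{-k/2}e_{i_k}$, for $(i_1,\dots,i_k)\in[m]^k$. So the channel has $m^{d-1}$ nonzero Pauli coefficients, each of modulus $m^{-d/2}$. For $\varepsilon=1/(2\sqrt m)$, every $\varepsilon$-approximation has at least $\frac34(2\varepsilon)^{-2(d-1)}$ nonzero coefficients.

## 5 Lower bounds

We prove Theorem 3 by encoding a real $N\times N$ matrix $B$ with $\|B\|<1/2$ in a channel $\Phi_B$. The argument uses the van Trees inequality [GL95], a standard route to tomography lower bounds (see, for example, [NZ26]).

### 5.1 Reduction to Fisher information

Let $\gamma$ be the density of a matrix with independent centered Gaussian entries of variance $1/(400N)$. Let $\varphi$ equal $1$ on $[0,1/4]$, vanish on $[1/2,\infty)$, and be linear in between. Our prior is
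$$\pi(B)\propto\varphi(\|B\|)^2\gamma(B).$$
Since $\mathbb E_\gamma\|B\|\le1/10$, the normalizing integral is at least $1/2$. The function $\varphi(\|B\|)$ is $4$-Lipschitz in Frobenius norm. Hence
$$\pi\le2\gamma,\qquad\int|\nabla\pi|^2/\pi\le CN^3.$$

For an experiment with outcome law $p_B$, let $\mathcal J(B)=\mathbb E_{p_B}|\nabla_B\log p_B|^2$. For any bounded estimator $\widetilde B$, integration by parts gives $\mathbb E\langle\widetilde B-B,\nabla\log(\pi p_B)\rangle=N^2$. The scores of $\pi$ and $p_B$ are uncorrelated. Cauchy–Schwarz thus yields the van Trees inequality
$$\mathbb E\|\widetilde B-B\|_F^2\ge\frac{N^4}{\mathbb E_\pi\mathcal J+CN^3}.\tag{10}$$

For each part of Theorem 3, and for $N=q^2$, we construct channels $\Phi_B$ on at most $5N$ qubits with two properties:

* **(P1)** An $\varepsilon$-approximation of $\Phi_B$ determines $B$ to Frobenius error at most $2N\varepsilon+1$.
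* **(P2)** Every learner of the relevant type that makes $T$ queries has $\mathbb E_\pi\mathcal J\le CT$.

*Proof of Theorem 3, given these channels.* By (10) and (P2), every learner with at most $N^3$ queries has mean squared error at least $c_0N$ in estimating $B$. Here $c_0\in(0,1)$ is an absolute constant.

Take $q=\lfloor c_1/\varepsilon\rfloor$, with $c_1$ and $\varepsilon_0$ small enough that $5N\le\varepsilon^{-2}$ and $(6N\varepsilon+1)^2\le c_0N/4$. Extend $\Phi_B$ to $n$ qubits by the identity.

Amplify a given learner to error $3\varepsilon$ and failure probability $c_0/4$. This multiplies its queries by a constant. Apply (P1), and project the estimate onto the convex set $\{\|B\|\le1/2\}$, which has Frobenius diameter $\sqrt N$. The mean squared error is then at most $c_0N/2$. So the amplified learner makes more than $N^3=\Omega(\varepsilon^{-6})$ queries. ∎

### 5.2 Degree two, without quantum memory

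On $2N$ qubits, set
$$G_B=\frac1{2N}\begin{pmatrix}I&iB\\-iB^{\mathsf T}&I\end{pmatrix},\qquad\Phi_B(\rho)=\sum_{j,k=1}^{2N}(G_B)_{jk}\,Z_j\rho Z_k,$$
where $Z_j$ is $\sigma_3$ on qubit $j$. Since $G_B\succeq I/(4N)$, the map is completely positive. It preserves the trace because $\operatorname{Tr}G_B=1$, the $Z_j$ commute, and the off-diagonal part of $G_B$ is antisymmetric. It has degree two, and reading off the upper right block gives (P1).

For (P2), we may purify the inputs and refine the measurements to rank one, since this can only increase Fisher information. With input $\psi$, the effect $|\phi\rangle\langle\phi|$ has probability (or density) $p=u^*G_Bu$, where $u_k=\langle\psi|Z_k|\phi\rangle$. Therefore
$$p\ge\frac{|u|^2}{4N},\qquad|\nabla_Bp|^2\le\frac1{N^2}\sum_{a,b=1}^N|u_a|^2|u_{N+b}|^2\le\frac{|u|^4}{4N^2}\le4p^2.$$
Each query contributes at most $4$ to $\mathcal J$, whatever the earlier outcomes were. The chain rule for Fisher information gives $\mathcal J\le4T$.

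### 5.3 Degree 34, with quantum memory

Label the computational basis of $4q+1$ qubits by $x=(x_1,\dots,x_4)\in(\{-1,1\}^q)^4$ and $s\in\{-1,1\}$. The vectors $u=x_1\otimes x_2/q$ and $v=x_3\otimes x_4/q$ are unit vectors in $\mathbb R^N$. Put
$$t=u^{\mathsf T}Bv,\qquad P=1-\frac{t^2+t^4}2,\qquad h=\Big(\frac{u\otimes Bv-Bv\otimes u}{\sqrt2},\ (I-B^{\mathsf T}B)^{1/2}v\Big).$$
Then $|h|^2=1-t^2$. Define the real vector
$$g_B(x,s)=\Big(\frac{P+t}{\sqrt2},\ \ s\,\frac{P-t}{\sqrt2},\ \ \frac{\sqrt3}2\,s\,t^2h,\ \ \frac12\,s\,t^3h\Big).$$
It has unit length, because
$$P^2+t^2+\tfrac14t^4(3+t^2)(1-t^2)=1.$$
Its coordinates have degree at most $17$. Taken as diagonal Kraus operators, they define a channel $\Phi_B$ of degree at most $34$.

*Property (P1).* Index strings of $Z$'s by their supports, so that $\widehat\Phi_B(S,S')=\langle\widehat g_B(S),\widehat g_B(S')\rangle$. Let $S_{ab}$ be the four-element set with $u_av_b=x^{S_{ab}}/N$. Only the first coordinate of $g_B$ has nonzero mean, and $P$ is even in $x_1$. Hence
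$$\widehat\Phi_B(\emptyset,S_{ab})=\frac{\mathbb E_xP}{2N}\,B_{ab}.$$
Also $0\le1-\mathbb E_xP\le\mathbb E_xt^2\le1/(4N)$. Multiplying the real parts of the estimated coefficients by $2N$ gives (P1).

*Property (P2).* We have $|\nabla_Bt|=1$. On the set $\|B\|<1/2$, the map $B\mapsto(Bv,(I-B^{\mathsf T}B)^{1/2}v)$ is $O(1)$-Lipschitz in Frobenius norm and takes values in $\mathbb R^{2N}$. The vector $h$ is its image under a linear contraction that does not depend on $B$. So the Jacobian of $h$ has rank at most $2N$ and norm $O(1)$. It follows that
$$\sum_{a,b}|\partial_{ab}\,g_B|^2\le C(1+Nt^4).$$

Under $\gamma$, the values of $t$ are $2^{4q}$ centered Gaussians of variance $1/(400N)$. Hence $\mathbb E_\pi\max_xt^4\le C(q/N)^2=C/N$, and so
$$\mathbb E_\pi\max_{x,s}\sum_{a,b}|\partial_{ab}\,g_B(x,s)|^2\le C.\tag{11}$$

We finish with an orthogonality argument from quantum metrology [FI08, DM14]. A query is implemented by the isometry $V_B|x,s\rangle=|x,s\rangle\otimes g_B(x,s)$. Since $g_B$ is a real unit vector, $V_B^*\,\partial_{ab}V_B=0$.

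Purify the learner, defer its measurements, and let $\psi_B$ be its final state. The derivative $\partial_{ab}\psi_B$ is a sum of $T$ terms, one for each query. These terms are pairwise orthogonal, because the inner product of two of them contains $V_B^*\,\partial_{ab}V_B$ or its adjoint at the later query. Therefore
$$\sum_{a,b}\|\partial_{ab}\psi_B\|^2\le T\max_{x,s}\sum_{a,b}|\partial_{ab}\,g_B(x,s)|^2 .$$

For a measurement effect $E$ and $p=\langle\psi_B|E|\psi_B\rangle$, Cauchy–Schwarz gives $(\partial p)^2\le4p\,\langle\partial\psi_B|E|\partial\psi_B\rangle$. Summing over outcomes gives $\mathcal J(B)\le4\sum_{a,b}\|\partial_{ab}\psi_B\|^2$. Together with (11), this proves (P2).

## 6 Learning quantum query algorithms

*Proof of Theorem 4.* The final state $\psi(x)$ of a $t$-query algorithm is a unit vector whose entries have degree at most $t$ [BBC+01]. If $f=|\Pi\psi|^2$ for a projection $\Pi$, then $1-f=|(I-\Pi)\psi|^2$. If $f=\operatorname{Re}\langle v,\psi\rangle$ for a unit vector $v$, then $1\pm f=|v\pm\psi|^2/2$. Imaginary parts are obtained by changing the phase of $v$. In every case $f\in\mathcal B_{n,t}$.

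We discard variables of small influence, as in [ESP26, Theorem 1.4]. Let $0<r\le1/2$ and $\Gamma=4t^2e^{2t}$, and put $J=\{i:\sqrt{\mathrm{Inf}_i[f]}\ge r^2/\Gamma\}$. Fact 5(b) gives $|J|\le\Gamma^2/r^2$ and $\|f-f_J\|_2\le r$. Enumerating $J$ and applying Theorem 1 to $f_J$, we obtain
$$\log\mathcal N(\mathcal B_{n,t},2r)\le2^{O(t)}r^{-2}\log(2n)+\big(t\log(2/r)\big)^{O(t)}r^{-4}.\tag{12}$$

Let $\beta=\frac9{16}81^{-t}$, and let $\mathcal C$ be a maximal $(\varepsilon\sqrt\beta/4)$-separated subset of $\mathcal B_{n,t}$. Say that $f'\in\mathcal C$ *errs* at $x$ if $|f'(x)-f(x)|\ge\varepsilon/2$.

By Markov's inequality, some member of $\mathcal C$ errs with probability at most $\beta/4$. By Fact 5(a), every member at distance more than $\varepsilon$ from $f$ errs with probability at least $\beta$.

Draw $O(\beta^{-1}\log(|\mathcal C|/\delta))$ examples, and output a member of $\mathcal C$ with the fewest errors. By the Chernoff bound and a union bound, it is within $\varepsilon$ of $f$ with probability at least $1-\delta$. Equation (12) bounds the number of examples. ∎
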